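# Deterministic streaming algorithms for the distance to convexity and to every hereditary local property

Claude

*Autonomous unpublished manuscript*

**Abstract**

A property of sequences is *hereditary* if it is preserved by deleting entries, and *$k$-local* if it can be checked on blocks of at most $k$ consecutive entries. Monotonicity in any partial order is an example with $k=2$, and convexity is an example with $k=3$. For every hereditary $k$-local property, we give a deterministic one-pass algorithm that approximates within a factor $1+\varepsilon$ the number of deletions needed to give a sequence of length $n$ the property. The algorithm needs only a membership test for sequences of length at most $k$, and stores $O(\frac{k^2}{\varepsilon}\log^2(\frac k\varepsilon)\log n+\frac{k^2}{\varepsilon^2})$ entries and counters. For $k=2$ it stores $O(\frac1\varepsilon\log n)$.

For fixed $\varepsilon$ and values in $[n^3]$, the deterministic space complexity of approximating the distance to convexity is $\Theta(\log^2 n)$ bits. We also show that some hereditary 3-local properties require $\Omega(\varepsilon^{-4/3})$ bits, and that polynomial space can be necessary if either heredity or locality is dropped.

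## 1 Introduction

Let $\mathcal P$ be a set of sequences over a finite alphabet $\Sigma$. The *distance to $\mathcal P$* of a sequence $f:[n]\to\Sigma$, written $\mathrm{dist}_{\mathcal P}(f)$, is $n$ minus the length of a longest subsequence of $f$ that lies in $\mathcal P$. When $\mathcal P$ consists of the increasing sequences, this is the distance to monotonicity. Naumovitz and Saks [11] showed that it can be approximated within $1+\varepsilon$ by a deterministic algorithm that makes one pass over $f$ and uses polylogarithmic space.

Which features of monotonicity make this possible? The algorithm of [11] relies on the total order of the values: it describes a partial solution by a lower and an upper bound, and rounds these to nearby stored values. There is no evident way to round in a general partial order. The same holds for convexity, where the continuations of a partial solution depend on its last *two* points. We show that no order is needed. It suffices that the property is closed under deletions and can be checked on short blocks.

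**Previous Results.** For the distance to monotonicity, Gopalan, Jayram, Krauthgamer and Kumar [7] obtained a randomized $(4+\varepsilon)$-approximation in polylogarithmic space, and Ergun and Jowhari [5] obtained a deterministic $(2+\varepsilon)$-approximation. Saks and Seshadhri [13] reached $1+\varepsilon$ with a randomized algorithm that uses $O(\frac1\varepsilon\log^2 n)$ words and works in any partial order. The deterministic algorithm of [11] uses space $O(\frac1{\varepsilon^2}\log^5 n\log m)$ for values in the totally ordered set $[m]$. That paper also proves a deterministic lower bound of $\Omega(\frac1\varepsilon\log^2n)$ bits. Recent work [1] treats a different problem, in which a partial order on the *domain* arrives as a stream of edges.

In the query model, convexity testing was studied in [12, 2], and Ben-Eliezer [3] gave a tester for every local property. These testers distinguish sequences that have the property from sequences far from it in Hamming distance. Hereditary local properties also arise in Ramsey theory, through transitive colorings [6, 4]. We know of no earlier streaming algorithm for the distance to convexity, and of no deterministic polylogarithmic space $(1+\varepsilon)$-approximation for general partial orders.

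**Our Contributions.** We give a deterministic one-pass $(1+\varepsilon)$-approximation of the distance to any hereditary $k$-local property, given a membership test for sequences of length at most $k$ (Theorem 3.1). It uses
$$O\Big(\frac{k^2}{\varepsilon}\log^2\Big(\frac k\varepsilon\Big)\log n+\frac{k^2}{\varepsilon^2}\Big)$$
words, where a word holds a letter or $O(\log n)$ bits. The class includes convexity, higher order convexity, Lipschitz conditions in any metric space, and bounds on higher divided differences. For $k=2$, which includes every partial order, the space is $O(\frac1\varepsilon\log(2+\varepsilon n))$ words (Theorem 6.1). For unweighted sequences, this removes both the randomness and a logarithmic factor from [13].

The algorithm has two parts. The first selects a sparse family of short subsequences, called *ports*, through which every solution can be rerouted at small relative cost. This reduces the problem to finding a heaviest path in a transitive relation. The second part approximates that path by maintaining a tree of candidates and discarding nodes greedily. Most of the work lies in showing that few ports suffice and that the tree stays small.

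Section 7 gives four lower bounds.

- For values in $[n^3]$ and $n^{-1/2}\le\varepsilon\le1$, deterministic algorithms for convexity need $\Omega(\frac1\varepsilon\log^2n)$ bits. Our algorithm is therefore optimal for this problem when $\varepsilon$ is fixed.
- Some hereditary 3-local properties need $\Omega(\varepsilon^{-4/3})$ bits when $n=|\Sigma|=\Theta(\varepsilon^{-4/3})$. So the linear dependence on $1/\varepsilon$ available for $k=2$ fails for $k=3$.
- A 2-local property that is not hereditary can need $\Omega(n)$ bits.
- A hereditary property that is not local can need $n^{\Omega(1)}$ bits, even if membership in it can be decided deterministically in one pass and polylogarithmic space.

The last three bounds hold for randomized algorithms.

## 2 Preliminaries

A *property* is a set $\mathcal P$ of finite sequences over $\Sigma$ that contains the empty sequence.

- $\mathcal P$ is *hereditary* if every subsequence of a member of $\mathcal P$ is in $\mathcal P$.
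- For $k\ge2$, $\mathcal P$ is *$k$-local* if a sequence is in $\mathcal P$ exactly when all its blocks of at most $k$ consecutive entries are.
- An *$\alpha$-approximation* of a number $D$ is a number in $[D,\alpha D]$. A randomized algorithm must produce one with probability at least $2/3$.

In the upper bounds we assume $k\le n$ and $1/n\le\varepsilon\le1$. The algorithm accesses $\mathcal P$ through an oracle for membership of sequences of length at most $k$. Oracle calls and word operations take unit time.

Until Section 7, $\mathcal P$ is hereditary and $k$-local, $f$ is the input, and $d=k-1$.

- For $X,Y\subseteq[n]$, we write $X<Y$ if $x<y$ for all $x\in X$ and $y\in Y$.
- A set $X\subseteq[n]$ is *valid* if the restriction of $f$ to $X$ is in $\mathcal P$. Subsets of valid sets are valid.
- A *port* is a valid set of size $d$.

**Proposition 2.1.**

1. *Suppose $X<Y<Z$, $|Y|\ge d$, and both $X\cup Y$ and $Y\cup Z$ are valid. Then $X\cup Y\cup Z$ is valid.*
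2. *Suppose $T_1<Q<T_2$ and $T_1\cup Q\cup T_2$ is valid. Let $X<e<Y$ be ports such that $X,Y\subseteq Q$ and $X\cup e\cup Y$ is valid. Then $T_1\cup e\cup T_2$ is valid.*

*Proof.* A block of consecutive elements of $X\cup Y\cup Z$ that meets both $X$ and $Z$ has at least $d+2>k$ elements. So the first item follows from locality.

For the second, $T_1\cup X$ and $Y\cup T_2$ are valid by heredity. Two applications of the first item show that $T_1\cup X\cup e\cup Y\cup T_2$ is valid. Now delete $X$ and $Y$. □

We will reduce our problem to the following one. A *path instance* has positive integer parameters $N,L,s$ and a parameter $\gamma\in(0,1]$, and consists of the following data.

- A finite set of *nodes*. The *root* $o$ has time $t(o)=0$, and every other node $v$ has a time $t(v)\in[N]$. An interval of at most $L$ times contains the times of at most $s$ non-root nodes.
- A transitive relation $\prec$ on the nodes, such that $u\prec v$ implies $t(u)<t(v)$, and $o\prec v$ for all $v\ne o$.
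- For each pair $u\prec v$, an integer weight satisfying
$$1\le w(u,v)\le\min\{\gamma L,\ t(v)-t(u)\},\qquad w(u,v)=1\ \text{ if }\ t(v)-t(u)>L.\tag{2.1}$$

A *path* is a sequence $o=v_0\prec v_1\prec\dots\prec v_r$, and its weight is $\sum_i w(v_{i-1},v_i)$. The *cost* of the instance is $N$ minus the largest weight of a path.

## 3 A Streaming Algorithm for Hereditary Local Properties

The algorithm is built from two procedures. NET chooses ports, and PRUNE approximates the cost of a path instance.

Let $\gamma$ be the largest power of $1/2$ that is at most $\varepsilon/6$, and set
$$\lambda=288d^2/\gamma,\qquad L=2\lambda/\gamma .$$

- A *segment* is a valid set $T$ of size $\lambda$. Its *ends* are its first $d$ and its last $d$ elements. We put $\mathrm{span}(T)=\max T-\min T+1$ and $\mathrm{gap}(T)=\mathrm{span}(T)-\lambda$.
- A port $e$ *serves* $T$ if there is a valid set $T'$ with the same first $d$ and last $d$ elements as $T$, such that $e$ consists of consecutive elements of $T'$ and
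$$\lambda-\gamma\cdot\mathrm{gap}(T)\le|T'|\le\lambda .$$

A port that serves $T$ need not be contained in $T$. Whether it serves $T$ depends only on the ends of $T$, so we may speak of serving a pair of ends.

The procedure NET takes an integer $q$ with $2\le q\le4/\gamma$, and the entries of $f$ on an interval $J$ of at most $q\lambda$ indices. A *demand* is the pair of ends of a segment $T\subseteq J$ with $\mathrm{span}(T)>q\lambda/4$. While some demand is unserved, NET selects a port in $J$ that serves the largest number of unserved demands. It outputs the selected ports.

The procedure PRUNE works on any path instance. It grows a tree rooted at $o$, but stores only some of the nodes. We count a node as its own ancestor and descendant. The *stored parent* of a stored node $v\neq o$ is its nearest stored proper ancestor, and *stored children* are defined accordingly.

With each stored node $v$, PRUNE keeps a pointer to its stored parent and two integers $\mathrm{lo}(v)$ and $\mathrm{hi}(v)$. Initially only $o$ is stored, and $\mathrm{lo}(o)=\mathrm{hi}(o)=0$. For $t=1,\dots,N$, round $t$ has two steps.

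1. For each node $x$ of time $t$, choose a stored $u\prec x$ that maximizes $\mathrm{hi}(u)+w(u,x)$. Attach $x$ as a child of $u$ and store it, with
$$\mathrm{hi}(x)=\mathrm{hi}(u)+w(u,x),\qquad \mathrm{lo}(x)=\mathrm{lo}(u)+w(u,x).$$
2. Call a stored node $v\ne o$ *removable* if $t(v)\le t-L$, it has at most one stored child, and its stored parent $u$ satisfies
$$t-\mathrm{lo}(u)\le(1+\gamma)(t-\mathrm{hi}(v)).\tag{3.1}$$
While there is a removable node $v$, remove it from storage and replace $\mathrm{hi}(u)$ by $\max\{\mathrm{hi}(u),\mathrm{hi}(v)\}$.

The output is $N-\mathrm{lo}(v)$ for a stored node $v$ with the largest value of $\mathrm{hi}$. Informally, $\mathrm{lo}(v)$ is the weight of an actual path to $v$, while $\mathrm{hi}(v)$ bounds the weights of the paths that $v$ has replaced.

We now describe the full algorithm, DISTAPPROX. For each $q\in\{2,4,8,\dots,4/\gamma\}$, the *windows of scale $q$* are the nonempty intervals
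$$(iq\lambda/2,\ iq\lambda/2+q\lambda]\cap[n],\qquad i=0,1,2,\dots$$
We run NET with parameter $q$ on each of them. We then form a path instance with $N=n+1$ as follows.

- The nodes are the selected ports, the root $o$, and a terminal node $\omega$. A port $e$ has time $\max e$, and $t(\omega)=n+1$. As sets of indices, $o$ and $\omega$ are empty.
- We put $u\prec v$ if $t(u)<t(v)$, $u<v$, and $u\cup v$ is valid.
- Let $b(v)=d$ for a port $v$, and let $b(\omega)=1$. For $u\prec v$, we put $w(u,v)=1$ if $t(v)-t(u)>L$. Otherwise we put
$$w(u,v)=\min\{2\lambda,\ b(v)+|M|\},$$
where $M\subseteq[n]$ is a largest set such that $u<M<v$ and $u\cup M\cup v$ is valid.

The relation $\prec$ is transitive by Proposition 2.1(1) and heredity. Condition (2.1) holds because $2\lambda=\gamma L$ and $b(v)+|M|\le t(v)-t(u)$. DISTAPPROX outputs the result of PRUNE on this instance.

To do this in one pass, we keep the last $3L$ entries of $f$ in a buffer. Each window has length at most $2L$, and we run NET on it when its last entry arrives. Ports are stored together with their letters. Round $t$ of PRUNE is executed once entry $t+2L$ has been processed, or once the stream has ended. By then all nodes of time $t$ are known. Every set $M$ needed to compute a weight in this round lies in $(t-L,t)$, which is still in the buffer. The length $n$ need not be known in advance.

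**Theorem 3.1** (Main Theorem). *Let $\mathcal P$ be a hereditary $k$-local property, given by a membership oracle for sequences of length at most $k$. DISTAPPROX is a deterministic one-pass algorithm that outputs a $(1+\varepsilon)$-approximation of $\mathrm{dist}_{\mathcal P}(f)$ using*
$$O\Big(\frac{k^2}{\varepsilon}\log^2\Big(\frac k\varepsilon\Big)\log n+\frac{k^2}{\varepsilon^2}\Big)$$
*words. For fixed $k$ and $\varepsilon$ it runs in time $O(n\log n)$.*

The space bound includes working space. To achieve it, we compute nets and weights by exhaustive search in the buffer, which takes time exponential in $k^2/\varepsilon^2$. One can instead use dynamic programming over the last $d$ chosen indices and the number of indices chosen. The total time is then $(k/\varepsilon)^{O(k)}n\log n$, with $(k/\varepsilon)^{O(k)}$ additional words.

## 4 Proof of the Main Theorem

We show in turn that NET selects few ports, that the path instance has nearly the right cost, and that PRUNE is accurate. The bound on the storage of PRUNE is proved in the next section.

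**Lemma 4.1** (NET). *NET terminates after selecting $O(qd\log(q\lambda))$ ports.*

*Proof.* Choose a maximal family of pairwise disjoint valid subsets of $J$, each of size at least $\lambda/2$, and call them *leaders*. There are at most $2q$ leaders. Every segment $T\subseteq J$ has more than $\lambda/2$ elements in leaders, since otherwise its remaining elements would form another leader.

Call a port in $J$ a *candidate* if it is an interval or consists of $d$ consecutive elements of a leader. There are at most $2q\lambda$ candidates. We claim that at least $\lambda/8$ of them serve any given segment $T\subseteq J$ with $\mathrm{span}(T)>q\lambda/4$.

*Case 1: $\mathrm{gap}(T)\le\lambda/(2d)$.* There are $\lambda-d+1$ blocks of $d$ consecutive elements of $T$. At most $(d-1)\,\mathrm{gap}(T)\le\lambda/2$ of them fail to be intervals. The others are candidates and serve $T$, with $T'=T$. Their number is at least $\lambda/2-d+1\ge\lambda/8$.

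*Case 2: $\mathrm{gap}(T)>\lambda/(2d)$.* Now $q\lambda/4<\mathrm{span}(T)<3d\cdot\mathrm{gap}(T)$. Put $\mu=24dq$. Then
$$\gamma\cdot\mathrm{gap}(T)>\frac{\gamma q\lambda}{12d}=\mu .$$
Set aside the ends of $T$, and cut the rest into at most $\lambda/\mu+1$ *pieces*, each consisting of at most $\mu$ consecutive elements of $T$.

Let $Q$ be a piece and $A$ a leader, and write $Q\cap A=\{a_1<\dots<a_\sigma\}$. For $d<j\le\sigma-2d+1$, let $e$ consist of $a_j$ and the next $d-1$ elements of $A$. Then $\max e\le a_{j+d-1}\le a_{\sigma-d}$, so
$$\{a_1,\dots,a_d\}<e<\{a_{\sigma-d+1},\dots,a_\sigma\}.$$
The union of these three sets lies in $A$ and is therefore valid. By Proposition 2.1(2), $T'=(T\setminus Q)\cup e$ is valid. It has the same ends as $T$, it contains $e$ as a block of consecutive elements, and $\lambda-\mu\le|T'|\le\lambda$. Hence $e$ serves $T$.

Each pair $(Q,A)$ thus supplies at least $|Q\cap A|-3d$ candidates that serve $T$. All these candidates are distinct, because their first elements are distinct. Their total number is at least
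$$\Big(\frac\lambda2-2d\Big)-3d\cdot2q\Big(\frac\lambda\mu+1\Big)=\frac\lambda4-2d-6dq\ \ge\ \frac\lambda4-\frac{26d}\gamma\ \ge\ \frac\lambda8 .$$
This proves the claim.

By averaging, for any nonempty set of demands some candidate serves at least a $1/(16q)$ fraction of them. So each step of NET multiplies the number of unserved demands by at most $1-1/(16q)$. Initially there are at most $(q\lambda)^{2d}$ demands, and the lemma follows. □

**Lemma 4.2.** *Let $D=\mathrm{dist}_{\mathcal P}(f)$. The cost of the path instance built by DISTAPPROX lies between $D$ and $\frac{1+\gamma}{1-3\gamma/2}D$.*

*Proof.* Given a path, take the union of its ports and of the sets $M$ that define its weights, using $M=\emptyset$ when the time difference exceeds $L$. This union is valid by Proposition 2.1(1), and its size is at least the weight of the path minus one. So every path has weight at most $n-D+1$, and the cost is at least $D$.

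For the other inequality, let $C$ be a valid set of size $n-D$. Cut $C$ into successive segments $T_1<T_2<\cdots$, followed by fewer than $\lambda$ remaining elements. Call $T_i$ *compact* if $\mathrm{span}(T_i)\le L$.

For a compact $T_i$, let $q$ be the least power of two with $q\lambda/2\ge\mathrm{span}(T_i)$. Then $2\le q\le4/\gamma$, $\mathrm{span}(T_i)>q\lambda/4$, and $T_i$ lies in a window of scale $q$. So a selected port $e_i$ serves $T_i$, by way of some set $T_i'$.

Replace the compact segments $T_i$ by the sets $T_i'$, one at a time. The ends do not change, so each replacement preserves validity by Proposition 2.1(1). Since $\sum_i\mathrm{gap}(T_i)\le D$, the resulting valid set $C'$ satisfies
$$n-|C'|\le(1+\gamma)D .$$

The root, the ports $e_i$ and $\omega$ form a path. Let $u,v$ be consecutive nodes on it. Put $\ell=t(v)-t(u)$, and let $c$ be the number of elements of $C'\cup\{n+1\}$ in $(t(u),t(v)]$. If $j$ non-compact segments lie between $u$ and $v$, then $c\le(j+2)\lambda$.

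If $\ell\le L$, then $j=0$ and $c\le2\lambda$. Taking for $M$ the elements of $C'$ between $u$ and $v$ shows that $w(u,v)\ge c$. If $\ell>L$, then $j\le\ell/L$, so $c\le3\lambda\ell/L=3\gamma\ell/2$. In both cases
$$\ell-w(u,v)\le\frac{\ell-c}{1-3\gamma/2}.$$
Along the path, the numbers $\ell$ sum to $n+1$ and the numbers $c$ sum to $|C'|+1$. Hence the cost is at most $(n-|C'|)/(1-3\gamma/2)$. □

For a node $v$, let $\mathrm{hi}_0(v)$ be the value that $\mathrm{hi}(v)$ has when $v$ is first stored. The value $\mathrm{lo}(v)$ never changes.

**Lemma 4.3** (PRUNE). *On any path instance, PRUNE outputs a $(1+\gamma)$-approximation of the cost. Moreover, every node $v$ satisfies*
$$t(v)-\mathrm{lo}(v)\le(1+\gamma)(t(v)-\mathrm{hi}_0(v)).\tag{4.1}$$

*Proof.* We first show by induction that throughout round $t$, every stored node $v$ satisfies
$$t-\mathrm{lo}(v)\le(1+\gamma)(t-\mathrm{hi}(v)).\tag{4.2}$$
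This implies (4.1). The root satisfies (4.2) for $t=0$. Increasing $t$ preserves (4.2), and so does a removal, by (3.1).

Suppose $x$ is attached to $u$ in round $t$, and let $w=w(u,x)$. Inequality (4.2) for $x$ is the same as (4.2) for $u$ with $t-w$ in place of $t$. If $w=1$, the latter held at the end of round $t-1$, and $\mathrm{hi}(u)$ has not changed since. If $w>1$, then $t(u)\ge t-L$ by (2.1). No descendant of $u$ has yet been removed, so $\mathrm{hi}(u)=\mathrm{hi}_0(u)$. The required inequality then follows from (4.1) for $u$, because $t(u)\le t-w$.

Next, let $\mathrm{rep}(v)$ be the nearest currently stored ancestor of an attached node $v$, which is $v$ itself if $v$ is stored. By the removal rule, $\mathrm{hi}(\mathrm{rep}(v))$ never decreases. We claim that it is at least the weight of every path ending at $v$.

We use induction on the length of the path, the case $v=o$ being clear. Let $v'$ be the node before $v$ on the path, and let $u=\mathrm{rep}(v')$ at the moment $v$ is attached. It suffices to show that $u\prec v$ and $w(u,v)\ge w(v',v)$. This is immediate if $u=v'$. Otherwise $v'$ was removed in an earlier round, so $t(v)-t(v')>L$ and $w(v',v)=1$. Transitivity gives $u\prec v$, and $w(u,v)\ge1$. The claim follows.

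Let $W$ be the largest weight of a path, and let $v$ be the node used for the output. The claim gives $\mathrm{hi}(v)\ge W$. Also $\mathrm{lo}(v)\le W$, since $\mathrm{lo}(v)$ is the weight of the tree path to $v$. By (4.2),
$$N-W\le N-\mathrm{lo}(v)\le(1+\gamma)(N-W).\qquad\square$$

**Lemma 4.4.** *On any path instance, PRUNE stores $O(s\log(2+N/L))$ nodes at all times.*

Assuming this lemma, we prove Theorem 3.1.

*Proof.* By Lemmas 4.2 and 4.3, the output lies between $D$ and $\frac{(1+\gamma)^2}{1-3\gamma/2}D$. Since $\gamma\le\varepsilon/6\le1/6$, this factor is at most $1+5\gamma\le1+\varepsilon$.

As $q\lambda\le2L$, an interval of $L$ times meets $O(L/(q\lambda))$ windows of scale $q$. By Lemma 4.1, these contribute $O(\frac d\gamma\log L)$ ports. There are $\log_2(4/\gamma)$ scales, so we may take
$$s=O\Big(\frac k\varepsilon\log^2\frac k\varepsilon\Big).$$
By Lemma 4.4, PRUNE stores $O(s\log n)$ nodes, and $O(s)$ further ports are waiting for their round. Each node takes $O(k)$ words.

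The buffer takes $O(L)=O(k^2/\varepsilon^2)$ words. The exhaustive searches need, besides the ports already selected, a constant number of subsets of the buffer and of counters with $O(d\log L)$ bits. This gives the space bound.

For fixed $k$ and $\varepsilon$, there are $O(n)$ windows and nodes, and each net or weight takes constant time. Each attachment, removal and round requires one scan of $O(\log n)$ stored nodes. This gives the time bound. □

## 5 Histories

This section proves Lemma 4.4. If an old node $v$ fails the test (3.1), then $\mathrm{hi}(v)$ is large, so many nodes must have contributed to it. We record these contributions and show that each node is charged at most twice. Like the sequence matrices of [11], the records exist only in the analysis.

For a non-root node $y$, let $w_y$ be the weight of the edge by which it was attached. To each stored node $v$ we assign a list $H(v)$ of distinct non-root nodes, called its *history*.

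- Initially $H(o)$ is empty.
- When $x$ is attached to $u$, $H(x)$ is $H(u)$ followed by $x$.
- When the removal of $v$ increases $\mathrm{hi}(u)$, we replace $H(u)$ by $H(v)$.

A history need not be a path in the tree.

**Proposition 5.1.** *At all times, the following hold for every stored node $v$.*

1. *The sum of $w_y$ over $H(v)$ is $\mathrm{hi}(v)$. The partial sum up to and including an entry $z$ is $\mathrm{hi}_0(z)$.*
2. *Every non-root ancestor $z$ of $v$ occurs in $H(v)$, and all later entries are descendants of $z$.*
3. *Every stored ancestor of an entry of $H(v)$ is an ancestor of $v$.*
4. *The lowest common ancestor of $v$ and any other stored node is stored.*

*Proof.* We use induction on the operations.

Suppose $x$ is attached to $u$. The ancestors of $x$ are $x$ and the ancestors of $u$, and $x$ is not an ancestor of any earlier node. So items 1–3 pass from $u$ to $x$, and are unaffected for the other nodes. The lowest common ancestor of $x$ and an earlier node $y$ is that of $u$ and $y$, which gives item 4.

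Suppose $v$ is removed and $u$ is its stored parent. For histories that do not change, items 1–3 remain true. If $H(u)$ is replaced by $H(v)$, then item 1 is clear, and item 2 holds because every ancestor of $u$ is an ancestor of $v$. Item 3 holds because every ancestor of $v$ that is still stored is an ancestor of $u$. Finally, $v$ had at most one stored child, so it was not the lowest common ancestor of two other stored nodes. □

We now prove Lemma 4.4.

*Proof.* Each round adds at most $s$ nodes, so it suffices to count the nodes stored at the end of a round $t$. In a rooted tree, the nodes with at least two children are fewer than the leaves. Also, at most $s$ non-root nodes have time in $(t-L,t]$. It therefore suffices to bound the size of the set $V$ of stored non-root nodes $v$ that have at most one stored child and satisfy $t(v)\le t-L$.

Let $v\in V$ have stored parent $u$. Let $z_v$ be the child of $u$ on the way to $v$ in the full tree, and put $a_v=t-t(z_v)\ge L$. Let $R_v$ be the set of entries of $H(v)$ from $z_v$ onward, which is defined by Proposition 5.1(2).

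*Claim 1: $|R_v|>a_v/(2L)$.*

Write $z=z_v$. Since $v$ is not removable,
$$t-\mathrm{lo}(u)>(1+\gamma)(t-\mathrm{hi}(v)).$$
Inequality (4.1) for $z$ reads
$$t(z)-\mathrm{lo}(u)-w_z\le(1+\gamma)(t(z)-\mathrm{hi}_0(z)).$$
Subtracting and rearranging gives
$$w_z+(1+\gamma)(\mathrm{hi}(v)-\mathrm{hi}_0(z))>\gamma a_v .$$
By Proposition 5.1(1),
$$\sum_{y\in R_v}w_y=w_z+\mathrm{hi}(v)-\mathrm{hi}_0(z)>\frac{\gamma a_v}{1+\gamma}\ge\frac{\gamma a_v}2 .$$
Every weight is at most $\gamma L$, so the claim follows.

*Claim 2: each node $y$ lies in $R_v$ for at most two $v\in V$.*

The node $v$ is the only stored node on the tree path from $z_v$ to $v$. If $z_v=z_{v'}$, then the lowest common ancestor of $v$ and $v'$ lies on both such paths. It is stored by Proposition 5.1(4), so $v=v'$. Thus $z_v$ determines $v$.

Let $y\in R_v$, and let $u$ be the stored parent of $v$. By Proposition 5.1(2), $y$ is a descendant of $z_v$, so $\mathrm{rep}(y)$ is a descendant of $u$. By Proposition 5.1(3), $\mathrm{rep}(y)$ is an ancestor of $v$. Hence $\mathrm{rep}(y)\in\{u,v\}$. If $\mathrm{rep}(y)=v$, then $y$ determines $v$. If $\mathrm{rep}(y)=u$, then $z_v$ is the child of $\mathrm{rep}(y)$ on the way to $y$, and again $y$ determines $v$. This proves the claim.

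For $j\ge0$, let $V_j$ consist of the $v\in V$ with $2^jL\le a_v<2^{j+1}L$. For $v\in V_j$, the set $R_v$ has more than $2^{j-1}$ nodes, all with times in $(t-2^{j+1}L,t]$. At most $2^{j+1}s$ non-root nodes have such times. By Claim 2,
$$|V_j|\,2^{j-1}\le2\cdot2^{j+1}s,$$
so $|V_j|\le8s$. Only $O(\log(2+N/L))$ of the sets $V_j$ are nonempty. □

## 6 Algorithms for partial orders and convexity

When $k=2$, we can use every port and omit NET.

**Theorem 6.1.** *For every hereditary 2-local property, given by a membership oracle for sequences of length at most 2, there is a deterministic one-pass $(1+\varepsilon)$-approximation of the distance that uses $O(\frac1\varepsilon\log(2+\varepsilon n))$ words and total time $O(\frac n\varepsilon\log(2+\varepsilon n))$.*

*Proof.* Take $N=n$, $L=s=\lceil1/\varepsilon\rceil$ and $\gamma=1/L$. The non-root nodes are the indices $i$ for which $\{i\}$ is valid, with $t(i)=i$. Put $i\prec j$ if $i<j$ and $\{i,j\}$ is valid, and let every weight be 1. This is a path instance whose paths correspond to the valid sets, so its cost is $\mathrm{dist}_{\mathcal P}(f)$.

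Lemmas 4.3 and 4.4 give the accuracy and the space bound. There are $O(n)$ attachments, removals and rounds, each requiring one scan of the stored nodes. □

This covers monotonicity in any partial order. With letters $(i,x_i)$, it also covers the Lipschitz condition $\rho(x_i,x_j)\le j-i$ for $i<j$, in any metric $\rho$.

Further examples come from divided differences. Let $K$ be a convex subset of a real vector space, and consider letters $(x,y)$ with $x$ real and $y$ in that space. Let $\mathcal P_{k,K}$ consist of the sequences in which the first coordinates strictly increase and the divided difference of every $k$ consecutive points lies in $K$. The following fact is classical.

**Proposition 6.1.** *$\mathcal P_{k,K}$ is hereditary and $k$-local.*

*Proof.* Locality is clear. After one deletion, any new block of $k$ points arises from $k+1$ previously consecutive points $(x_0,y_0),\dots,(x_k,y_k)$ by omitting one. If point $j$ is omitted, the divided difference is
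$$\delta_j=\sum_{i=0}^k\frac{(x_i-x_j)\,y_i}{\prod_{l\ne i}(x_i-x_l)} .$$
This has the form $\alpha-x_j\beta$ with $\alpha,\beta$ independent of $j$. So $\delta_j$ is a convex combination of $\delta_0$ and $\delta_k$, both of which are in $K$. □

The *distance to convexity* of $g:[n]\to[m]$ is the distance of the sequence of points $(i,g(i))$ to $\mathcal P_{3,[0,\infty)}$. Theorem 3.1 gives the following.

**Corollary 6.1.** *The distance to convexity of $g:[n]\to[m]$ has a deterministic one-pass $(1+\varepsilon)$-approximation using $O\big((\frac1\varepsilon\log^2(\frac2\varepsilon)\log n+\frac1{\varepsilon^2})\log(nm)\big)$ bits.*

## 7 Lower bounds

In each argument below, Alice runs the algorithm on a prefix of the stream and sends its memory to Bob, who supplies the rest. Two of the arguments use the indexing problem, in which Alice holds $r$ bits and Bob must output the bit at a position known only to him. Its randomized one-way communication complexity is $\Omega(r)$ [10].

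We start with convexity, adapting the geometrically shrinking blocks of [11].

**Theorem 7.1.** *Let $n^{-1/2}\le\varepsilon\le1$. A deterministic one-pass $(1+\varepsilon)$-approximation of the distance to convexity of $g:[n]\to[n^3]$ requires $\Omega(\frac1\varepsilon\log^2n)$ bits.*

*Proof.* Let $r=\lfloor\log_{1+\varepsilon}(1+\varepsilon n/4)\rfloor=\Omega(\frac1\varepsilon\log n)$. Define $n_r=0$ and $n_{j-1}=\lfloor(1+\varepsilon)n_j\rfloor+2$. Then
$$n_0\le\tfrac2\varepsilon\big((1+\varepsilon)^r-1\big)\le n/2.$$
Divide $[n_0]$ into $r$ successive blocks, the $j$th of length $n_{j-1}-n_j\ge2$. For $x\in[n]^r$, define a convex prefix $g_x$ by $g_x(0)=0$ and
$$g_x(i)-g_x(i-1)=(j-1)n+x_j\qquad\text{for $i$ in block $j$}.$$

Suppose $x$ and $x'$ first differ at $j$, with $x_j<x_j'$. Append to both prefixes the same $n-n_0$ points, taken from the line through block $j$ of $g_x$. All values lie in $[n^3]$.

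For $x$, deleting the blocks after $j$ leaves a convex sequence, so the distance is at most $n_j$. For $x'$, any two points of blocks $j,\dots,r$ span a slope larger than that of the suffix. A convex subsequence therefore keeps at most one point of these blocks or at most one point of the suffix. So the distance is at least $n_{j-1}-1>(1+\varepsilon)n_j$.

Hence the $n^r$ prefixes lead to distinct memory states. □

The next theorem shows that space $\frac1\varepsilon\,\mathrm{polylog}(n|\Sigma|)$, which suffices for $k=2$, does not suffice for $k=3$. For a prime $q$, let $\mathcal L_q$ consist of the sequences of collinear points of $\mathbb F_q^2$ whose first coordinates, read in $\{0,\dots,q-1\}$, strictly increase. This property is hereditary and 3-local.

**Theorem 7.2.** *There is a constant $c>0$ such that for all large primes $q$, with $n=q^2$ and $\varepsilon=cq^{-3/2}$, a randomized one-pass $(1+\varepsilon)$-approximation of the distance to $\mathcal L_q$ requires $\Omega(q^2)=\Omega(\varepsilon^{-4/3})$ bits.*

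*Proof.* Let $h=\lfloor q/3\rfloor$, and let $U$ be the set of points with first coordinate less than $h$. Alice holds independent uniform signs $\xi_p$ for $p\in U$. She streams the set $A=\{p:\xi_p=1\}$ in lexicographic order, and sends the memory together with $|A|$. Let $\beta$ be the length of this message.

Bob holds one of the $q^2$ nonvertical lines $\ell$. He streams the $q-h$ points of $\ell\setminus U$ in order, repeating the last one until the stream has length $n$. A valid subsequence on any other line has at most $h+1\le q-h$ points. So the distance is $n-(q-h)-|A\cap\ell|$.

With probability at least $2/3$, Bob thus learns
$$S_\ell=\sum_{p\in\ell\cap U}\xi_p=2|A\cap\ell|-h$$
to within $2\varepsilon n=2c\sqrt q$. Let $\sigma_\ell\in\{\pm1\}$ be the sign of his estimate. For fixed $\xi$, considering separately the cases $|S_\ell|>2c\sqrt q$ and $|S_\ell|\le2c\sqrt q$ gives
$$\mathbb E[\sigma_\ell S_\ell]\ge|S_\ell|/3-3c\sqrt q.$$
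Since $S_\ell$ is a sum of $h$ independent signs, $\mathbb E|S_\ell|=\Omega(\sqrt q)$. For small enough $c$ we obtain
$$\mathbb E\sum_\ell\sigma_\ell S_\ell=\Omega(q^{5/2}).\tag{7.1}$$
Fix the random bits of the algorithm so that (7.1) still holds. The vector $\sigma$ is now a function of the message.

Write $\sigma_\ell=\bar\sigma+\tau_\ell$, where $\bar\sigma$ is the mean of $\sigma$. Then $\sum_\ell\tau_\ell=0$ and $\sum_\ell\tau_\ell^2\le q^2$. Each point is on $q$ nonvertical lines, so the mean contributes at most $q\,\mathbb E|\sum_p\xi_p|\le q^2$ to (7.1).

For a fixed $\tau$, we have $\sum_\ell\tau_\ell S_\ell=\sum_{p\in U}\xi_p\theta_p$, where $\theta_p=\sum_{\ell\ni p}\tau_\ell$. Distinct lines meet once unless they are parallel, so
$$\sum_{p\in\mathbb F_q^2}\theta_p^2=q\sum_\ell\tau_\ell^2+\Big(\sum_\ell\tau_\ell\Big)^2-\sum_{a\in\mathbb F_q}\Big(\sum_{\ell\text{ of slope }a}\tau_\ell\Big)^2\le q^3 .$$
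There are at most $2^\beta$ possible vectors $\tau$. By the maximal inequality for subgaussian variables, the expected maximum of the corresponding sums is at most $\sqrt{2\beta q^3\ln2}$. Comparing with (7.1) gives $\beta=\Omega(q^2)$. Only $O(\log q)$ of these bits encode $|A|$. □

The best exponent of $1/\varepsilon$ for hereditary 3-local properties, up to polylogarithmic factors, therefore lies between $4/3$ and $2$. We do not determine it.

Finally, we show that neither hypothesis of Theorem 3.1 can be omitted.

**Theorem 7.3.** *Fix $\alpha\ge1$. For infinitely many $n$ there is a 2-local property, over an alphabet of size $O(n)$, for which a randomized one-pass $\alpha$-approximation of the distance requires $\Omega(n)$ bits.*

*Proof.* The letters are $a,c,\bot,x_1,\dots,x_r,y_1,\dots,y_r$. A sequence has the property if each of its consecutive pairs has one of the forms $aa$, $ax_i$, $x_iy_i$, $y_ic$, $cc$. Let $m=\lceil\alpha r\rceil$.

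Alice holds $A\subseteq[r]$. She streams $a^m$ and then, for each $i\in[r]$, the letter $x_i$ if $i\in A$ and $\bot$ otherwise. Bob holds $j$ and streams $y_jc^m$.

If $j\in A$, the distance is at most $r-1$. Otherwise no subsequence with the property contains both $a$ and $c$, so the distance is at least $m>\alpha(r-1)$. The algorithm thus solves the indexing problem on $r=\Omega(n)$ bits. □

Membership in a local property is easy to decide in one pass, and one might hope that this is all that a hereditary property needs. It is not. Our counterexample decodes a tensor code recursively in a single pass, an idea used by Gupta, Guruswami and Singhal [9] for stream decodable codes.

**Theorem 7.4.** *Fix an integer $c\ge2$ and a number $1\le\alpha<3/2$. For infinitely many $n$ there is a hereditary property, over an alphabet of size $\mathrm{poly}(n)$, such that:*

1. *membership can be decided deterministically in one pass with $O(\log^cn)$ bits;*
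2. *a randomized one-pass $\alpha$-approximation of the distance requires $\Omega(n^{1-1/c})$ bits.*

*Proof.* Let $r$ be a power of two, let $F$ be the field of size $B=(2r)^c$, and let $K=(2r)^{c-1}$. Put $m=B^r=2^b$ and $n=4m$. Identify $F^r$ with $\{0,1\}^b$.

Every letter carries an index in $[n]$, which determines its type.

- The first $2m$ indices name the *equations* $\langle y,z\rangle=\beta\pmod 2$ in an unknown $z\in\{0,1\}^b$, one for each $y\in\{0,1\}^b$ and $\beta\in\{0,1\}$.
- The next $m$ indices name the points of $F^r$ in lexicographic order. Such a *table letter* also carries a value in $F$.
- A letter with one of the last $m$ indices is a *claim*, and also carries a pair in $F^r\times F$.

To *decode* a set of table letters at $z\in F^r$, assign values in $F\cup\{\star\}$ to the prefixes of points of $F^r$, from the longest to the shortest. A full point gets the value on its letter, or $\star$ if the letter is missing. For a prefix $p$ of length $j-1$, consider the pairs $(x,\text{value of }px)$, over those $x\in F$ for which this value is not $\star$.

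- If no polynomial of degree less than $K$ fits these pairs, decoding fails.
- If there are fewer than $K$ pairs, $p$ gets $\star$.
- Otherwise $p$ gets the value at $z_j$ of the unique fitting polynomial.

The *result* is the value of the empty prefix.

A sequence has our property if its indices strictly increase, its equations are consistent, and the following holds whenever they have a unique solution $z$: decoding at $z$ succeeds, and every claim has the form $(z,a)$ with the result equal to $a$ or $\star$.

This property is hereditary. Deleting equations either preserves a unique solution or destroys uniqueness. If decoding succeeds and we delete table letters, then by induction each value is unchanged or becomes $\star$, and decoding still succeeds. Deleting claims only removes conditions.

To decide membership in one pass, we use $O(b^2)$ bits for Gaussian elimination. For decoding, we keep the first $K$ pairs at each of the $r$ current prefixes, and check later pairs against them. This takes $O(rK\log B)=O(bK)$ bits. Since $2r\le b$, the total is $O(b^c)=O(\log^cn)$.

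For the lower bound, fix $E\subseteq F$ of size $K$. Alice encodes $K^r=m^{1-1/c}$ bits as the values on $E^r$ of a polynomial $g$ of degree less than $K$ in each variable. She streams all $2m$ equations, followed by the table of $g$. Bob holds $z\in E^r$ and streams $m$ claims $(z,1)$. Decoding the full table at $z$ gives each prefix $p$ of length $j-1$ the value $g(p,z_j,\dots,z_r)$, so its result is $g(z)$.

If $g(z)=1$, it suffices to delete the $m$ equations that $z$ violates. So the distance is at most $m$.

If $g(z)=0$, consider any subsequence with the property. If its equations have more than one solution, their vectors $y$ are distinct and lie in a hyperplane, so at least $3m/2$ equations were deleted. Otherwise at least $m$ equations were deleted. In that case, either all $m$ claims were deleted too, or the solution is $z$ and the result of decoding is $\star$.

A prefix gets $\star$ only if at least $B-K+1$ of its children do. So the result $\star$ requires the deletion of at least
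$$(B-K+1)^r\ge m\Big(1-\frac1{2r}\Big)^r\ge\frac m2$$
table letters. In every case the distance is at least $3m/2$.

An $\alpha$-approximation therefore solves the indexing problem on $m^{1-1/c}$ bits. □
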